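# Beyond Direct Reachability: A Kernel Characterization of the Feature Dimension of Noisy Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2024) showed that the feature dimension of a linear MDP is at least the size of the state space divided by the size of the directly reachable set. We ask what actually determines this dimension for a control system $s'=f(s,a)+\xi$ with Gaussian noise. We first show that the volume ratio does not: it can stay bounded while the dimension diverges. We then characterize the dimension, up to a polynomial, for **every** drift $f$. Let $d(\epsilon)$ be the least dimension of a linear model with total variation error $\epsilon$. Let $n(\delta)$ be the largest number of drift values that greedy selection with a Gaussian kernel can pick at tolerance $\delta$. We prove
$$\big(\epsilon^4\,n(4\epsilon)/12\big)^{1/3}\le d(\epsilon)\le n(\epsilon/2)^2 .$$
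The constants do not depend on the dimension of the state, and nothing is assumed about $f$ or the features. Hence squared Nyström features compete with the best possible representation of each individual system. We also prove a version for average error, and a nearly linear lower bound for errors below about $1/\sqrt d$. The main tool is a consequence of reverse hypercontractivity that turns Gaussian-kernel functions into bounded tests with no loss in the dimension.

## 1 Introduction

Linear MDPs are a standard model for reinforcement learning with function approximation, because their regret depends on the feature dimension $d$ rather than on the number of states $S$ (Jin et al., 2020). Lee and Oh (2024) pointed out that $d$ may itself be large. If each state-action pair leads to at most $U$ states, then $d\ge\lfloor S/U\rfloor$. For control problems they replace $S/U$ by a ratio of volumes.¹

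Their bound concerns exact representations, and it goes in one direction only. A noisy control system is usually represented approximately, and one would like to know when a small representation exists. This leads to our first question.

**Q1:** *Does a small volume ratio guarantee a small approximate linear model?*

The answer is no (Section 4). We give two systems with bounded volume ratio and almost identical distances between their drift values. One needs exponentially more features than the other. Worst-case bounds in terms of the size of the drift and the state dimension cannot separate them either. So we ask:

**Q2:** *Which computable property of a given system determines how many features it needs?*

For Gaussian noise, we show that it is the effective dimension of one Gaussian kernel on the range of the drift. Our contributions are as follows.

- We prove that the feature dimension and the kernel dimension are polynomially equivalent, for every drift and in every state dimension (Theorem 1). The lower bound allows signed measures and arbitrary features.
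- When the error is averaged over a data set, we prove the same equivalence with the spectrum of the kernel matrix (Theorem 2).
- For errors below about $1/\sqrt d$, we improve the lower bound to one that is linear in the kernel dimension, up to a logarithm (Theorem 3).
- We deduce that a greedy algorithm competes with every linear model of the system. It loses a factor of 8 in error and a polynomial in dimension, and it outputs a valid linear MDP (Corollary 1).

¹ Their Euclidean corollary states an extra factor $2^p$ in dimension $p$. This factor cannot hold in general: if the next state is uniform on the whole space, then $d$ and the volume ratio both equal 1. We refer only to the ratio.

## 2 Related Work

**Feature Dimension of Linear MDPs.** The bound of Lee and Oh (2024) is our starting point. Its proof repeatedly selects a transition whose support contains a new state. Our kernel dimension can be viewed as a quantitative form of that selection. We measure misspecification in total variation, as in Jin et al. (2020).

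**Kernel Features for Control.** Ren et al. (2022) observed that Gaussian noise makes a nonlinear system an infinite-dimensional linear MDP. Ren et al. (2023) analyzed its truncation by random and Nyström features. These works give upper bounds for particular features. We bound from below the dimension of *every* representation, on every instance.

**Low-Rank Approximation.** Our upper bound combines known ideas. These are Nyström approximation (Williams and Seeger, 2001), the greedy dependence test of Engel et al. (2004), and approximating a distribution through its square root (Ambainis et al., 2003; Rudi and Ciliberto, 2021). The new part is the converse. In a Hilbert space, lower bounds on dimension follow from eigenvalues. In $L^1$ they do not, and even orthonormal systems can have low-dimensional approximations. Malykhin (2022) discusses this and proves lower bounds under conditions such as independence. We impose no condition on the set of drift values.

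## 3 Problem Setting

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\gamma=N(0,I_p)$. For functions, $\|F\|_q=(\int|F|^qd\gamma)^{1/q}$ and $\langle F,G\rangle=\int FG\,d\gamma$, taken coordinatewise if $F$ is vector-valued. For a signed measure, $\|\cdot\|_1$ is its total variation norm. For $t\in\mathbb R^p$, put
$$P_t=N(t,I_p),\qquad \ell_t(y)=\frac{dP_t}{d\gamma}(y)=e^{t^\top y-|t|^2/2},\qquad \psi_t=\sqrt{\ell_t}.$$
Each $\psi_t$ is a unit vector in $L^2(\gamma)$, and
$$\langle\psi_t,\psi_u\rangle=k(t,u):=e^{-|t-u|^2/8}.$$
The Ornstein–Uhlenbeck operator is $T_\rho G(y)=\mathbb E\,G(\rho y+\sqrt{1-\rho^2}\,\xi)$, where $\xi\sim\gamma$.

### 3.2 Control Systems with Gaussian Noise

We consider transitions
$$s'=f(s,a)+\xi,\qquad \xi\sim N(0,I_p).$$
Any fixed nonsingular covariance reduces to this case by a linear change of coordinates. For inhomogeneous dynamics, the results apply to each step. The *drift set* $\mathcal D\subseteq\mathbb R^p$ consists of the values of $f$ on the state-action pairs to be modeled. It may be any nonempty set.

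**Definition 1 (Feature dimension).** $d(\epsilon)$ is the least $d$ for which there are finite signed measures $\mu=(\mu_1,\dots,\mu_d)$ and features $\phi(s,a)\in\mathbb R^d$ such that
$$\|P_{f(s,a)}-\phi(s,a)^\top\mu\|_1\le\epsilon\quad\text{for all modeled pairs }(s,a).$$
If no such $d$ exists, $d(\epsilon)=\infty$.

Removing the part of each $\mu_j$ that is singular to $\gamma$ cannot increase the error. Thus $d(\epsilon)$ is the least dimension of a subspace of $L^1(\gamma)$ that comes within $\epsilon$ of every $\ell_t$ with $t\in\mathcal D$.

## 4 Limitations of the Volume Ratio

Under Gaussian noise every state is directly reachable. We therefore use a version of $S/U$ that ignores a small amount of probability.

**Definition 2 (Effective volume ratio).** $V(\epsilon)$ is the infimum of the total mass of a nonnegative measure $w$ satisfying $\|(P(\cdot\mid s,a)-w)_+\|_1\le\epsilon$ for all modeled pairs.

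If each transition is uniform on $U$ states and all states are reachable, then $V(0)=S/U$. The reachability bound extends to this quantity: Lemma E.2 gives $d(\epsilon)\ge V(\epsilon)/(1+\epsilon)$. It has no converse.

**Example 1 (Similar distances, different dimensions).** Let $\mathcal D_1$ consist of $m$ orthonormal vectors. Let $\mathcal D_2$ consist of $m$ unit vectors in a subspace of dimension $O(\log m)$, with pairwise inner products in $[-0.01,0.01]$.

Corresponding distances in the two sets agree to within 1%. Both systems have $V(0.1)\le10$. In both, the mutual information between the input and the next state is at most $1/2$. Nevertheless,
$$d(0.1)\ge m^{1/3}/50\ \text{ for }\mathcal D_1,\qquad d(0.1)=O(\log^4m)\ \text{ for }\mathcal D_2 .$$

The examples are verified in Appendix D.

## 5 Kernel Dimension

For a finite set $B\subset\mathbb R^p$, let $K_B=(k(u,u'))_{u,u'\in B}$ and $k_B(t)=(k(u,t))_{u\in B}$. Define the residual
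$$\sigma(t\mid B)=\sqrt{1-k_B(t)^\top K_B^{-1}k_B(t)},\qquad \sigma(t\mid\emptyset)=1 .$$
This is the distance in $L^2(\gamma)$ from $\psi_t$ to the span of $\{\psi_u:u\in B\}$.

**Definition 3 (Kernel dimension).** A sequence $t_1,\dots,t_N\in\mathcal D$ is *$\delta$-independent* if $\sigma(t_i\mid\{t_1,\dots,t_{i-1}\})>\delta$ for all $i$. We write $n(\delta)$ for the supremum of the lengths of such sequences.

### 5.1 Uniform Error

**Theorem 1.** *For every $p$, every drift set $\mathcal D\subseteq\mathbb R^p$ and every $\epsilon\in(0,1/4)$,*
$$\left(\frac{\epsilon^4\,n(4\epsilon)}{12}\right)^{1/3}\le d(\epsilon)\le n(\epsilon/2)^2 .$$

**Discussion of Theorem 1.** The definition of $d(\epsilon)$ optimizes over all subspaces of $L^1$, whereas $n(\delta)$ involves only kernel matrices. The theorem shows that a family of systems has linear models of polynomial size at every fixed accuracy exactly when its kernel dimension is polynomial at every fixed tolerance. It also provides certificates: a single $4\epsilon$-independent sequence, checked by a Cholesky factorization, gives a lower bound against all representations.

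The upper bound holds for any MDP if $\psi$ is taken to be the square root of the transition density. The lower bound does not.

**Example 2 (General transitions).** For unit vectors $u\in\mathbb R^p$, consider the transitions $(u^\top y)^2\gamma(dy)$. They form an exact linear model of dimension at most $p^2$. Yet for every $C$ there is a fixed $\delta>0$ for which their square roots have $n(\delta)=\Omega(p^C)$.

### 5.2 Average Error

Learned representations are usually accurate only on average. Let $\nu$ put masses $\nu_1,\dots,\nu_N$ on drift values $t_1,\dots,t_N$. Let $d_\nu(\epsilon)$ be the least dimension of a subspace of $L^1(\gamma)$ containing functions $g_i$ with
$$\sum_i\nu_i\|\ell_{t_i}-g_i\|_1^2\le\epsilon^2 .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(\sqrt{\nu_i\nu_j}\,k(t_i,t_j))_{ij}$. Define $r_\nu(\delta)=\min\{r:\sum_{j>r}\lambda_j\le\delta^2\}$.

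**Theorem 2.** *For every finitely supported probability measure $\nu$ and every $\epsilon\in(0,1/4)$,*
$$\big(\epsilon^8\,r_\nu(4\epsilon)\big)^{1/3}\le d_\nu(\epsilon)\le r_\nu(\epsilon/2)^2 .$$

The constants depend on neither $p$ nor the size of the data set.

### 5.3 Small Error

Regret bounds for misspecified linear MDPs typically multiply the error by $\sqrt d$ (e.g., Vial et al., 2022). The range $\epsilon\lesssim1/\sqrt d$ is therefore of particular interest. In this range the exponent $1/3$ improves to 1.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, suppose $d=d(\epsilon)$ is finite, and put $N=\lceil2d\log_2(2/\delta)\rceil$. If $\epsilon\le\delta/(2\sqrt N)$, then*
$$d\ge\frac{n(\delta)}{2\log_2(2/\delta)} .$$

This is optimal up to the factor $2\log_2(2/\delta)$. Indeed, $m$ widely separated drift values have $n(\delta)=m$ and $d(0)\le m$.

## 6 Algorithm: Squared Nyström Features

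**Algorithm 1**

1. **Input:** a drift set $\mathcal D$ and a tolerance $\delta\in(0,1)$. Set $B=\emptyset$.
2. While some $t\in\mathcal D$ has $\sigma(t\mid B)>\delta$, add any such $t$ to $B$.
3. Let $c(t)$ be the unit vector in the direction of $K_B^{-1/2}k_B(t)$, and let $F=K_B^{-1/2}(\psi_u)_{u\in B}$.
4. **Output:** $\phi(s,a)=c(f(s,a))\otimes c(f(s,a))$ and $\mu(dy)=(F(y)\otimes F(y))\,\gamma(dy)$.

Residuals decrease as $B$ grows, so one pass in any order suffices for a finite list of drift values. With $n$ points selected, each value is processed in $O(n(n+p))$ operations by updating a Cholesky factor.

**Corollary 1 (Guarantee on every instance).** *Let $\epsilon\in(0,1/4)$ and $d(\epsilon)<\infty$. With $\delta=4\epsilon$, Algorithm 1 returns a model with error at most $8\epsilon$ and dimension at most $144\,d(\epsilon)^6/\epsilon^8$. Every $\phi(s,a)^\top\mu$ is a probability measure. Moreover, $|\phi(s,a)|=1$, and $|\int v\,d\mu|\le\sqrt n$ whenever $\|v\|_\infty\le1$, where $n$ is the size of $B$.*

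So signed transitions and unbounded features save at most a polynomial in dimension, once the error is relaxed by a constant factor.

The features can also be fixed before the dynamics are known, in the nonlinear regulator model of Kakade et al. (2020).

**Corollary 2 (Unknown dynamics).** *Let $f(s,a)=Wx(s,a)$, where $x(s,a)\in\mathbb R^q$ is known and $W$ is unknown with operator norm at most 1. Compute the features of Corollary 1 for the drift $x$. Then, for every $W$, there are measures $\mu_W$ for which these features have the same guarantees. If $q\le p$, any feature map with error $\epsilon$ for all $W$ has dimension at least the value of $d(\epsilon)$ for the drift $x$.*

## 7 Lower Bound Analysis

A large kernel dimension provides many orthonormal functions, each correlated with some $\psi_t$. A lower bound in total variation requires *bounded* functions correlated with $\ell_t$. Truncating a function makes it bounded but can destroy orthogonality. We use a different operation.

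Let $Y_1,Y_2\sim\gamma$ be independent, and put
$$X=\tfrac12Y_1+\tfrac{\sqrt3}2Y_2,\qquad T=T_{1/\sqrt3}.$$
We evaluate a function at $Y_1$, divide by an estimate of its size computed from $Y_2$, and condition on $X$.

**Lemma 1 (Bounded tests).** *Let $G\ge0$ satisfy $0<\|G\|_1<\infty$, and let $F:\mathbb R^p\to\mathbb R^N$ be measurable with $|F|^2\le G$. Define*
$$\chi=(TG)^{-1/2},\qquad Z(x)=\mathbb E\,[F(Y_1)\chi(Y_2)\mid X=x].$$
*Then $|Z(x)|\le1$ for all $x$. Moreover, for every $t\in\mathbb R^p$,*
$$\langle Z,\ell_t\rangle=m(t)\,\langle F,\psi_t\rangle\qquad\text{for a scalar }m(t)\in[\,\|G\|_1^{-1/2},\infty).$$

Take a scalar $F$ with $\|F\|_2=1$, and $G=F^2$. The maps $t\mapsto\langle F,\psi_t\rangle$ are the unit vectors of the reproducing kernel Hilbert space of $k$. The lemma says that each is matched by the mean of a test bounded by 1, with the same sign and at least the same magnitude, at all $t$ simultaneously. One consequence is the following.

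**Corollary 3.** *For every finite $B\subset\mathbb R^p$ and every $t$,*
$$\sigma(t\mid B)\le\inf_{c\in\mathbb R^B}\Big\|P_t-\sum_{u\in B}c_uP_u\Big\|_1 .$$

Corollary 3 covers subspaces spanned by transitions. For arbitrary subspaces, we use that $F$ and $\chi$ act on independent variables. Orthogonal functions therefore yield tests that obey a Bessel inequality, and few such tests can correlate with a subspace of small dimension. Appendix B carries this out.

## 8 Conclusion

For control systems with Gaussian noise, the volume ratio can be far below the feature dimension. The Gaussian kernel on the drift set determines that dimension up to a polynomial, and greedy selection attains it in the same sense. These results concern representation, and they do not bound the sample complexity of methods that avoid linear models. We do not claim that the exponents in Theorems 1 and 2 are optimal. It remains open which other noise distributions admit such a characterization.

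## Appendix A. Proof of Lemma 1

Write $\mathbb E_x$ for expectation given $X=x$. The vector $\zeta=\frac{\sqrt3}2Y_1-\frac12Y_2$ is standard Gaussian and independent of $X$. Given $X=x$, we have
$$Y_1=\tfrac12x+\tfrac{\sqrt3}2\zeta,\qquad Y_2=\tfrac{\sqrt3}2x-\tfrac12\zeta .\tag{1}$$

**Lemma A.1.** *If $G\ge0$ and $0<\|G\|_1<\infty$, then for every $x$,*
$$\mathbb E_x\big[(TG)(Y_2)^{-2}\big]\le\mathbb E_x\big[G(Y_1)^{2/3}\big]^{-3}.$$

*Proof.* A Gaussian with covariance $cI$, $0<c<1$, has a positive bounded density with respect to $\gamma$. Hence $TG(y)$ and $\mathbb E_x[G(Y_1)^{2/3}]$ are positive and finite for all $x$ and $y$.

Let $G_x(z)=G(\frac12x+\frac{\sqrt3}2z)$, and let $\xi\sim\gamma$ be independent of everything else. By (1), $G(Y_1)=G_x(\zeta)$ and
$$(TG)(Y_2)=\mathbb E_\xi\,G\Big(\tfrac12x-\tfrac1{2\sqrt3}\zeta+\sqrt{\tfrac23}\,\xi\Big)=\mathbb E_\xi\,G_x\Big(-\tfrac13\zeta+\tfrac{\sqrt8}3\xi\Big)=(T_{1/3}G_x)(-\zeta).$$
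Apply Lemma E.1 with $r=2/3$ and $q=-2$, so that $(1-r)/(1-q)=1/9$. It gives $\|T_{1/3}G_x\|_{-2}\ge\|G_x\|_{2/3}$. Raising both sides to the power $-2$ proves the claim. ∎

*Proof of Lemma 1.* By Hölder's inequality and Lemma A.1,
$$|Z(x)|\le\mathbb E_x\big[G(Y_1)^{1/2}\chi(Y_2)\big]\le\mathbb E_x\big[G(Y_1)^{2/3}\big]^{3/4}\,\mathbb E_x\big[(TG)(Y_2)^{-2}\big]^{1/4}\le1.\tag{2}$$

Put $u=\frac{\sqrt3}2t$. We have $\ell_t(X)=\ell_{t/2}(Y_1)\,\ell_u(Y_2)$ and $\ell_{t/2}=e^{|t|^2/8}\psi_t$. Independence therefore gives
$$\langle Z,\ell_t\rangle=m(t)\langle F,\psi_t\rangle,\qquad m(t):=e^{|t|^2/8}\langle\chi,\ell_u\rangle .$$
The integrals converge absolutely by (2). The same identity with $\sqrt G$ in place of $F$ shows that $m(t)$ is finite.

It remains to bound $m(t)$ from below. By Hölder's inequality,
$$\int\ell_u^{2/3}d\gamma\le\langle\chi,\ell_u\rangle^{2/3}\Big(\int\chi^{-2}d\gamma\Big)^{1/3}=\langle\chi,\ell_u\rangle^{2/3}\,\|G\|_1^{1/3}.$$
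Also $\|\ell_u\|_{2/3}=e^{-|u|^2/6}=e^{-|t|^2/8}$. Thus $\langle\chi,\ell_u\rangle\ge e^{-|t|^2/8}\|G\|_1^{-1/2}$, which is the required bound. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Upper Bounds

**Lemma B.1.** *Let $\Pi$ be an orthogonal projection of rank $n\ge1$ in $L^2(\gamma)$. Let $v_t=\Pi\psi_t/\|\Pi\psi_t\|_2$, or any unit vector in the range of $\Pi$ if $\Pi\psi_t=0$. The functions $v_t^2$ are probability densities in a common subspace of dimension at most $n^2$, and*
$$\|\ell_t-v_t^2\|_1\le2\|\psi_t-\Pi\psi_t\|_2 .$$

*Proof.* Each $v_t^2$ lies in the span of the pairwise products of a basis of the range of $\Pi$. Let $a=\|\psi_t-\Pi\psi_t\|_2$, so that $\langle\psi_t,v_t\rangle=\sqrt{1-a^2}$. By Cauchy–Schwarz,
$$\|\psi_t^2-v_t^2\|_1\le\|\psi_t-v_t\|_2\,\|\psi_t+v_t\|_2=2a.\qquad∎$$

For Theorem 1, we may assume $n(\epsilon/2)<\infty$. Take a longest $\epsilon/2$-independent sequence, and let $\Pi$ project onto the span of its vectors $\psi_{t_i}$. Every residual is then at most $\epsilon/2$, and Lemma B.1 applies.

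For Theorem 2, consider the operator $C=\sum_i\nu_i\,\psi_{t_i}\otimes\psi_{t_i}$. Its nonzero eigenvalues are the nonzero $\lambda_j$. If $\Pi_r$ projects onto its top $r$ eigenvectors, then
$$\sum_i\nu_i\|\psi_{t_i}-\Pi_r\psi_{t_i}\|_2^2=\sum_{j>r}\lambda_j .\tag{3}$$
Apply Lemma B.1 with $r=r_\nu(\epsilon/2)$.

### B.2 A Common Inequality

Fix $t_1,\dots,t_N$ and probability weights $\nu_i$. Abbreviate $\ell_i=\ell_{t_i}$ and $\psi_i=\psi_{t_i}$.

**Lemma B.2.** *Let $g_1,\dots,g_N$ lie in a subspace of $L^1(\gamma)$ of dimension $d\ge1$, with $\epsilon_i:=\|\ell_i-g_i\|_1\le1$. Let $F_i$ be unit vectors in $L^2(\gamma)$ with $\langle F_i,\psi_i\rangle\ge0$. Suppose that $a_i\in[0,1]$ and $\beta>0$ satisfy*
$$\sum_i\nu_ia_i^2\langle F_i,v\rangle^2\le\beta\|v\|_2^2\qquad\text{for all }v\in L^2(\gamma).\tag{4}$$
*Then*
$$\frac1{\sqrt2}\sum_i\nu_ia_i\langle F_i,\psi_i\rangle\le\sum_i\nu_ia_i\epsilon_i+2\,(8d^3\beta)^{1/4}.$$

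*Proof.* Put $\bar\ell=\sum_i\nu_i\ell_i$, $\bar\psi=\sum_i\nu_i\psi_i$ and $\omega=T\bar\ell$. All three are positive, and $\int\omega\,d\gamma=1$. Define the Hilbert norm $\|h\|_*=\|h/\bar\psi\|_2$.

**Step 1: Tests.** Apply Lemma 1 to $F_i$ with $G_i=F_i^2+\bar\ell$, which has $\|G_i\|_1=2$. The resulting functions $\chi_i$ and $Z_i$ satisfy
$$|Z_i|\le1,\qquad\langle Z_i,\ell_i\rangle\ge\langle F_i,\psi_i\rangle/\sqrt2,\qquad\chi_i^2\le1/\omega .\tag{5}$$

**Step 2: A Bessel inequality.** We claim that every $h\in L^1(\gamma)$ with $\|h\|_*<\infty$ satisfies
$$\sum_i\nu_ia_i^2\langle Z_i,h\rangle^2\le\beta\|h\|_*^2 .\tag{6}$$

By (1), a Gaussian integral gives $\mathbb E_x[\ell_t(Y_1)^{2/3}]^{3/2}=\psi_t(x)$. The reverse Minkowski inequality for the exponent $2/3$ then gives $\mathbb E_x[\bar\ell(Y_1)^{2/3}]^{3/2}\ge\bar\psi(x)$. By Lemma A.1,
$$\mathbb E_x[\omega(Y_2)^{-2}]\le\bar\psi(x)^{-2}.$$
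Hence $H(Y_1,Y_2):=h(X)/\omega(Y_2)$ satisfies $\mathbb EH^2\le\|h\|_*^2$.

By the definition of $Z_i$ and Fubini's theorem,
$$\langle Z_i,h\rangle=\mathbb E\big[\chi_i(Y_2)\,\omega(Y_2)\,\langle F_i,H(\cdot,Y_2)\rangle\big].$$
By (5), $\int(\chi_i\omega)^2d\gamma\le\int\omega\,d\gamma=1$. So Cauchy–Schwarz gives
$$\langle Z_i,h\rangle^2\le\mathbb E\,\langle F_i,H(\cdot,Y_2)\rangle^2 .$$
Multiply by $\nu_ia_i^2$, sum over $i$, and apply (4) for each value of $Y_2$. This proves (6).

**Step 3: Restricting the approximants.** We have $\|g_i\|_1\le2$. By Lemma E.2, there is a function $w$ with $\|w\|_1\le2d$ and $|g_i|\le w$ for all $i$. For $\tau>0$, define
$$b=\sum_i\nu_i\min(\ell_i,w),\qquad\Omega=\{b>\tau w\},\qquad h_i=g_i\mathbf 1_\Omega .$$
The set $\Omega$ is the same for all $i$, so the $h_i$ span a space of dimension at most $d$.

Since $\ell_i\le\min(\ell_i,w)+|\ell_i-g_i|$, we have
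$$\|\ell_i-h_i\|_1\le\epsilon_i+\int_{\Omega^c}\min(\ell_i,w)\,d\gamma .$$
Using $a_i\le1$ and $\int_{\Omega^c}b\,d\gamma\le2d\tau$, we obtain
$$\sum_i\nu_ia_i\|\ell_i-h_i\|_1\le\sum_i\nu_ia_i\epsilon_i+2d\tau .\tag{7}$$

Next, $\min(\ell_i,w)\le\sqrt w\,\psi_i$, so $b\le\sqrt w\,\bar\psi$. On $\Omega$ this implies $w/\bar\psi^2\le\tau^{-2}$. Therefore
$$\|h_i\|_*^2\le\int_\Omega|g_i|\,\frac{w}{\bar\psi^2}\,d\gamma\le\frac2{\tau^2}.\tag{8}$$

**Step 4: Counting dimensions.** Let $(e_j)$ be a basis of the span of the $h_i$ that is orthonormal for $\|\cdot\|_*$. It has at most $d$ elements, all in $L^1(\gamma)$. By Cauchy–Schwarz, (8) and (6),
$$\sum_i\nu_ia_i^2\langle Z_i,h_i\rangle^2\le\frac2{\tau^2}\sum_j\sum_i\nu_ia_i^2\langle Z_i,e_j\rangle^2\le\frac{2d\beta}{\tau^2}.$$
Thus $\sum_i\nu_ia_i\langle Z_i,h_i\rangle\le\sqrt{2d\beta}/\tau$. Combining this with (5) and (7) gives
$$\frac1{\sqrt2}\sum_i\nu_ia_i\langle F_i,\psi_i\rangle\le\sum_i\nu_ia_i\langle Z_i,\ell_i\rangle\le\sum_i\nu_ia_i\epsilon_i+2d\tau+\frac{\sqrt{2d\beta}}\tau .$$
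Choose $\tau=(\beta/(2d))^{1/4}$. ∎

### B.3 Lower Bounds

*Proof for Theorem 1.* We may assume that $d=d(\epsilon)$ is finite. It is at least 1 because $\epsilon<1$. Let $t_1,\dots,t_N$ be $4\epsilon$-independent. Gram–Schmidt applied to $\psi_1,\dots,\psi_N$ gives orthonormal $F_i$ with $\langle F_i,\psi_i\rangle>4\epsilon$.

Apply Lemma B.2 with $\nu_i=1/N$, $a_i=1$ and $\beta=1/N$. It gives
$$(2\sqrt2-1)\,\epsilon\le2\,(8d^3/N)^{1/4}.$$
Since $128/(2\sqrt2-1)^4<12$, we conclude that $N\le12d^3/\epsilon^4$. ∎

*Proof for Theorem 2.* Let $d=d_\nu(\epsilon)\ge1$, with approximants $g_i$. Replace $g_i$ by 0 whenever its error exceeds 1, so that all $\epsilon_i\le1$.

Put $r=r_\nu(4\epsilon)-1\ge0$. Write $\psi_i-\Pi_r\psi_i=a_iF_i$ with $a_i\in[0,1]$ and $\|F_i\|_2=1$, taking $F_i=\psi_i$ if $a_i=0$. Then $a_i\langle F_i,\psi_i\rangle=a_i^2$. By (3) and the choice of $r$, we have $A:=(\sum_i\nu_ia_i^2)^{1/2}>4\epsilon$.

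The operator $(I-\Pi_r)C(I-\Pi_r)$ has norm $\lambda_{r+1}\le1/(r+1)$, because $C$ has trace 1. So (4) holds with $\beta=1/(r+1)$. Also $\sum_i\nu_ia_i\epsilon_i\le A\epsilon$. Lemma B.2 now gives
$$7\epsilon^2\le A\big(A/\sqrt2-\epsilon\big)\le2\,\big(8d^3/(r+1)\big)^{1/4}.$$
Hence $r_\nu(4\epsilon)=r+1\le d^3/\epsilon^8$. ∎

## Appendix C. Proof of Theorem 3

It suffices to show that no $\delta$-independent sequence has length $N$, since then $n(\delta)\le N-1<2d\log_2(2/\delta)$. Suppose that $t_1,\dots,t_N$ is such a sequence, with Gram–Schmidt vectors $F=(F_1,\dots,F_N)$. The matrix $M_{ij}=\langle F_i,\psi_{t_j}\rangle$ is triangular, has unit columns, and has diagonal entries greater than $\delta$.

Apply Lemma 1 to $F$ with $G=|F|^2$, so that $\|G\|_1=N$. Column $j$ of $M$ equals $\langle Z,\ell_{t_j}\rangle/m(t_j)$, where $1/m(t_j)\le\sqrt N$.

Let $E\subset L^1(\gamma)$ be a subspace attaining $d(\epsilon)$. Since $|Z|\le1$, each column of $M$ is within $\epsilon\sqrt N\le\delta/2$ of the subspace $\{\langle Z,g\rangle:g\in E\}$, whose dimension is at most $d$. The singular values $s_1\ge\dots\ge s_N$ of $M$ therefore satisfy
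$$\sum_{j\le d}s_j^2\le N,\qquad\sum_{j>d}s_j^2\le N\delta^2/4 .$$

Note that $N>d$. Applying the AM–GM inequality to each group gives
$$\delta^{2N}<(\det M)^2\le\Big(\frac Nd\Big)^d\Big(\frac N{N-d}\Big)^{N-d}\Big(\frac\delta2\Big)^{2(N-d)}\le2^N\Big(\frac\delta2\Big)^{2(N-d)}.$$
The last step uses that binary entropy is at most one bit. Rearranging gives $2^N<(2/\delta)^{2d}$, which contradicts the definition of $N$. ∎

## Appendix D. Proofs of the Corollaries and Examples

*Proof of Corollary 1.* The selected points are $4\epsilon$-independent, so Theorem 1 gives $n\le12\,d(\epsilon)^3/\epsilon^4$. The output has dimension $n^2$.

The coordinates of $F$ are orthonormal, and $c(t)^\top F$ is the normalized projection $v_t$ of Lemma B.1. Hence $\phi(s,a)^\top\mu=v_{f(s,a)}^2\,\gamma$ is a probability measure with error at most $8\epsilon$. Clearly $|\phi(s,a)|=1$. If $\|v\|_\infty\le1$, the matrix $\int vFF^\top d\gamma$ has operator norm at most 1, so its Frobenius norm is at most $\sqrt n$. ∎

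*Proof of Corollary 2.* The Markov kernel $y\mapsto N(Wy,I_p-WW^\top)$ sends $N(x,I_q)$ to $N(Wx,I_p)$. Let $\mu_W$ be the image of $\mu$ under this kernel. A Markov kernel preserves probability measures, contracts total variation, and acts as a contraction on bounded functions. So all the guarantees carry over.

For the converse, take $W$ with $W^\top W=I_q$ and push the model forward by $W^\top$. This gives a model for the drift $x$ with the same features and no larger error. ∎

*Proof of Corollary 3.* We may assume $\sigma(t\mid B)>0$. Let $F$ be the normalized component of $\psi_t$ orthogonal to all $\psi_u$ with $u\in B$. Lemma 1 with $G=F^2$ gives a test with $|Z|\le1$. Its mean is 0 under each $P_u$ and at least $\sigma(t\mid B)$ under $P_t$. Integrate $Z$ against $P_t-\sum_uc_uP_u$. ∎

*Verification of Example 1.* Random normalized sign vectors in dimension $q=O(\log m)$ provide $\mathcal D_2$, by Hoeffding's inequality and a union bound.

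For $|t|=1$ and $L>0$, we have $\|(\ell_t-L)_+\|_1\le\|\ell_t\|_2^2/(4L)=e/(4L)$. Taking $w=10\gamma$ shows that $V(0.1)\le10$. The mutual information is at most $\sup_t\mathrm{KL}(P_t\|\gamma)=1/2$.

The kernel matrix of $\mathcal D_1$ is $e^{-1/4}\mathbf 1\mathbf 1^\top+(1-e^{-1/4})I$. The residual of a point given any set of the other points is therefore at least $\sqrt{1-e^{-1/4}}>0.4$. So $n(0.4)=m$, and Theorem 1 gives $d(0.1)\ge m^{1/3}/50$.

For $\mathcal D_2$, let $\mathrm h_j$ be the orthonormal Hermite polynomials. For a unit vector $t$,
$$\ell_t(y)=\sum_{j\ge0}\frac{\mathrm h_j(t^\top y)}{\sqrt{j!}} .$$
Truncation at degree 4 has squared $L^2$ error $\sum_{j\ge5}1/j!<0.01$, hence $L^1$ error below $0.1$. The truncations are polynomials in $q$ variables, so $d(0.1)\le\binom{q+4}4$. ∎

*Verification of Example 2.* The densities $(u^\top y)^2$ lie in the span of the monomials $y_iy_j$. Their square roots are $|u^\top y|$. Since $|x|$ is not a polynomial, it has a nonzero Hermite coefficient $c_j$ for some $j\ge\max(C,1)$. Put $\delta=|c_j|/2$, and assume that $n=n(\delta)$ is finite.

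All the square roots lie within $\delta$ of a subspace of dimension $n$. Project onto the Hermite component of degree $j$. This shows that the unit vectors $\mathrm h_j(u^\top y)$ lie within $1/2$ of a subspace of dimension at most $n$. Let $\Pi$ project onto that subspace.

Let $u,u'$ be independent and uniform on the sphere, and let $\Sigma=\mathbb E_u[\mathrm h_j(u^\top\cdot)\otimes\mathrm h_j(u^\top\cdot)]$. Then
$$\|\Sigma\|_{\mathrm{HS}}^2=\mathbb E\,(u^\top u')^{2j}\le\frac{(2j-1)!!}{p^j}\le(j/p)^j .$$
Thus $3/4\le\operatorname{tr}(\Pi\Sigma)\le\sqrt n\,\|\Sigma\|_{\mathrm{HS}}$, which gives $n\ge\frac9{16}(p/j)^j$. ∎

## Appendix E. Technical Lemmas

**Lemma E.1 (Reverse hypercontractivity; Borell, 1982).** *Let $q\le r<1$ be nonzero, and let $0\le\rho\le\sqrt{(1-r)/(1-q)}$. In every dimension, every nonnegative $G\in L^1(\gamma)$ satisfies $\|T_\rho G\|_q\ge\|G\|_r$.*

**Lemma E.2 (Envelope of a subspace).** *For every $d$-dimensional subspace $E\subset L^1(\gamma)$, there is $w_0\ge0$ with $\|w_0\|_1=d$ such that every $g\in E$ satisfies $|g|\le\|g\|_1\,w_0$ almost everywhere.*

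*Proof.* This is Auerbach's classical argument. Choose $b_1,\dots,b_d$ in the unit sphere of $E$ to maximize the absolute value of their determinant. By Cramer's rule, every $g\in E$ can be written as $\sum_jc_jb_j$ with $|c_j|\le\|g\|_1$. Take $w_0=\sum_j|b_j|$. ∎
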